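\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Beyond the largest Fisher eigenvalue: the critical learning rate and batch size of softmax training in deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fisher information matrix of a wide random deep network has one outlier eigenvalue per output. For the squared loss, these outliers cap the learning rate at $2/\lambda_{max}$. Fitting $N$ samples then takes at least order $N$ steps, however large the batch. What replaces this cap for the cross-entropy loss has been left open. We answer the question for infinitely wide networks of any depth with Gaussian inputs. With $C$ classes, stochastic gradient descent with a constant learning rate gains a linear speed-up, up to a logarithm, until the batch size reaches $N^{1/C}$ and the learning rate reaches $N^{1/C}/\lambda_{max}$. The exponent is sharp: with polynomially larger batches, every constant learning rate needs polynomially many epochs. It arises because the softmax turns the unstable outlier modes into a walk on a torus of dimension $C-1$. For two classes, full-batch gradient descent fits the data in order $\sqrt N$ steps, the square root of the condition number, without momentum. No constant learning rate improves on this by more than a logarithmic factor. We also obtain the exact limit law of the training time, which is the law that governs the gaps of $\sqrt n$ modulo one.
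\end{abstract}

\section{Introduction}
The cost of training a deep neural network (DNN) depends on how far the learning rate and the batch size can be raised. Raising both in proportion shortens training up to a critical point, after which the gain deteriorates \cite{goyal,shallue}. Theory usually locates this point through curvature. For least squares, the learning rate must stay below $2/\lambda_{max}$, where $\lambda_{max}$ is the largest eigenvalue of the Fisher information matrix (FIM). The critical batch size is essentially the ratio of the trace to $\lambda_{max}$ \cite{ma}. The same ratio governs the known guarantees for the hinge loss \cite{takac}.

For DNNs, this prediction is severe. Following an observation of LeCun et al.\ \cite{lecun}, Karakida, Akaho and Amari \cite{kaa19,kaa} showed that the FIM of a wide random network has one outlier per output. With $N$ samples, the outliers exceed the other eigenvalues by a factor of order $N$. The predicted critical batch size is therefore of order one. They also found outliers for the softmax output. They left the corresponding critical learning rate open, because the softmax FIM changes during training \cite[Section 3.4]{kaa}.

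Later work showed that the cross-entropy loss tolerates large steps. Logistic regression on separable data converges for every constant learning rate \cite{wbl}. Large steps accelerate the final decay of the loss, also in wide networks \cite{wbty,zwlb}, and infinitely large steps yield a batch perceptron \cite{tyurin}. Experiments and scaling analyses support the use of such steps in DNNs \cite{atanasov,haas}. However, the bounds of \cite{wbty,zwlb} include an initial phase whose length is at least the inverse squared margin. In the model of \cite{kaa}, this is again of order $N$. Thus, these results do not tell us whether large steps overcome the outliers.

In this paper, we show that they do, and we determine how far. We use the network, initialization and inputs of \cite{kaa}. All layers are trained with one constant learning rate. Our main contributions are as follows.
\begin{itemize}
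\item \textbf{A sharp threshold for $C$ classes.} Let the batch size be $B=N^\beta$. If $\beta<1/C$, a learning rate of order $B/\lambda_{max}$ fits the data in nearly logarithmically many epochs. If $\beta>1/C$, every constant learning rate leaves a constant training error for polynomially many epochs. The number of steps can thus be brought down to $N^{1-1/C+\epsilon}$. For the squared loss, it remains at least of order $N$.
\item \textbf{Acceleration without momentum.} For two classes, full-batch gradient descent (GD) reaches zero training error in order $\sqrt N$ steps. This is optimal among constant learning rates up to a factor $\sqrt{\log N}$.
\item \textbf{Connection to random lattices.} For two classes and large learning rates, we give a formula for the exact step at which the data are fitted. Its limit law is the one found by Elkies and McMullen \cite{em} in number theory.
\end{itemize}

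Several ideas that we use have earlier sources. The rule that adds the class frequencies to a vector and subtracts one from its largest coordinate appears in the chairman assignment problem \cite{tijdeman} and in herding \cite{welling}. Its softmax version was studied for learning in games \cite{chotibut}. Ahn et al.\ \cite{ahn} used an oscillating mean output to model large-step training of a shallow network. The passage from rotations to random lattices follows \cite{marklof,em}. Our contribution is to identify these dynamics in the outlier eigenspace, to control their interaction with the individual samples, and to derive the training times.

\section{Preliminaries}
\subsection{Model}
We consider a fully-connected network with $L\ge2$ layers,
\begin{equation}
u^l=W^lh^{l-1}+b^l,\qquad h^l=\phi(u^l),\qquad h^0=x,\qquad f=u^L\in\R^C .
\end{equation}
The widths are $M_l=\alpha_lM$ for $0\le l<L$. The numbers $\alpha_l>0$, $L$ and $C\ge2$ are fixed. The softmax output is $g_i=e^{f_i}/\sum_{i'}e^{f_{i'}}$.

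\textbf{Random weights and biases:} Initially, all parameters are independent, with $W^l_{ij}\sim\mathcal N(0,\sigma_w^2/M_{l-1})$ and $b^l_i\sim\mathcal N(0,\sigma_b^2)$, where $\sigma_w>0$.

\textbf{Samples:} The pairs $(x_n,\ell_n)$, $n=1,\dots,N$, are i.i.d.\ and independent of the initialization. The input $x_n$ is standard Gaussian. The class $\ell_n$ equals $i$ with a fixed probability $\bar p_i>0$. It may be independent of $x_n$ or produced by a teacher. We write $y_n$ for the one-hot label and $p=N^{-1}\sum_ny_n$ for the vector of class frequencies.

\textbf{Activation functions:} The function $\phi$ is Lipschitz and non-constant, and $\phi'$ is bounded and almost everywhere continuous. The network is non-centered: either $\sigma_b>0$, or $\E\phi(\sigma_wZ)\neq0$ for a standard Gaussian $Z$. This includes ReLU networks and tanh networks with biases.

\textbf{Training:} At each step, stochastic gradient descent (SGD) draws $B$ indices independently and uniformly. It updates all parameters along the averaged gradient with a constant learning rate $\eta$. An epoch consists of $N/B$ steps. Full-batch GD uses every sample once per step, and we then put $B=N$. The training error $\mathrm{err}(t)$ is the fraction of samples whose correct logit is not the unique largest one at step $t$.

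\subsection{Order parameters and the FIM}
Put $\hat q^0_1=1$, $\hat q^0_2=0$ and $q^l_a=\sigma_w^2\hat q_a^{l-1}+\sigma_b^2$ for $a=1,2$. Let $(u,u')$ be a centered Gaussian pair with variances $q^l_1$ and covariance $q^l_2$. The order parameters are
\begin{align*}
\hat q^l_1&=\E[\phi(u)^2], & \hat q^l_2&=\E[\phi(u)\phi(u')],\\
\tilde q^l_1&=\sigma_w^2\tilde q_1^{l+1}\E[\phi'(u)^2], & \tilde q^l_2&=\sigma_w^2\tilde q_2^{l+1}\E[\phi'(u)\phi'(u')],
\end{align*}
with $\tilde q^L_a=1$. Define
\begin{equation}
\kappa_a=\sum_{l=1}^L\alpha_{l-1}\tilde q^l_a\hat q_a^{l-1},\qquad \rho=\frac{\kappa_1-\kappa_2}{\kappa_2},\qquad s=\eta\kappa_2M .
\end{equation}
Our $\kappa_a$ absorbs the factor $\alpha$ of \cite{kaa}. The assumptions give $\kappa_1>\kappa_2>0$ and $q_1^L>q_2^L>0$.

The FIM of the linear output is $F=N^{-1}\sum_{n,i}\nabla_\theta f_i(x_n)\nabla_\theta f_i(x_n)^\top$. For large $M$, it has $C$ eigenvalues close to $\lambda_{max}\sim\kappa_2M(1+\rho/N)$. Its other non-zero eigenvalues are close to $\kappa_2M\rho/N$ \cite{kaa}. Thus, $s$ is the learning rate in units of $1/\lambda_{max}$, up to the factor $1+\rho/N$.

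\subsection{Training dynamics of wide networks}
Write $f_n(t)$ and $g_n(t)$ for the outputs on sample $n$ at step $t$.

\begin{proposition}\label{prop}
Fix $N$, $B$, $s$ and a finite number of steps. As $M\to\infty$, the labels and logits under cross-entropy training converge jointly in distribution to the process
\begin{equation}\label{dyn}
f_n(t)=\zeta_0+\zeta_n+s\,z_t+\frac{\rho s}{B}\,a_n(t),\qquad z_t=\frac1B\sum_{n=1}^Na_n(t).
\end{equation}
Here $a_n(t)$ is the sum of $y_n-g_n(\tau)$ over all draws of $n$ at steps $\tau<t$. The vectors $\zeta_0\sim\mathcal N(0,q_2^LI)$ and $\zeta_n\sim\mathcal N(0,(q_1^L-q_2^L)I)$ are independent of each other, of the labels and of the batches. For the loss $\frac12\|y-f\|^2$, the same holds with $f_n(\tau)$ in place of $g_n(\tau)$.
\end{proposition}

This is the neural tangent kernel limit \cite{jacot,lee}, and Appendix A derives it in the present setting. The common logit $z_t$ is the motion in the outlier eigenspace.

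As in \cite{kaa}, we take $M$ sufficiently large. We then let $N\to\infty$, allowing $s$ and $B$ to depend on $N$. A statement holds \emph{with high probability} (w.h.p.) if its probability tends to one when we take first $\liminf_{M\to\infty}$ and then $N\to\infty$. Limit laws are understood in the same order.

\section{Critical learning rate and batch size}
In this section, $B=\lceil N^\beta\rceil$ with a fixed $\beta\in(0,1)$.

\subsection{Learning rates allowed by the largest eigenvalue}
We first record the cost of obeying the classical rule.

\begin{theorem}\label{thm:slow}
Consider SGD or full-batch GD. Use either the cross-entropy loss with any $s>0$, or the squared loss with $0<s\le2-\epsilon$ for a fixed $\epsilon>0$. There is a constant $c_0>0$ such that, w.h.p.,
\[
\mathrm{err}(t)\ge c_0\qquad\text{for all }t\le c_0N/s .
\]
\end{theorem}

The derivation is given in Appendix B.1. For the squared loss, $s>2$ makes the expected mean residual grow exponentially. Stable training with this loss therefore needs at least order $N$ steps, whatever the batch size.

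\subsection{Threshold for the softmax output}
For the cross-entropy loss, the lower bound $N/s$ is nearly attained far beyond $s=2$. The following is our main result.

\begin{theorem}\label{thm:main}
Consider SGD with the cross-entropy loss.
\begin{enumerate}
\item[(i)] Let $\beta<1/C$ and $s=\gamma B$ with a fixed $\gamma>0$. There is a constant $K$ such that, w.h.p.,
\[
\mathrm{err}(t)\le3B^{-1/10}
\]
at all but $K(N/B)\log N$ of the first $(N/B)(\log N)^{5/4}$ steps. In particular, the training error averaged over these steps tends to zero.
\item[(ii)] Let $\beta>1/C$. There is a constant $c>0$ such that, for every sequence $s=s(N)>0$, w.h.p.,
\[
\mathrm{err}(t)\ge c\qquad\text{for all }t\le N^{c}\,(N/B).
\]
\end{enumerate}
\end{theorem}

The theorem is proved in Appendices B.2--B.4. It holds for all class probabilities, including equal ones. It shows that scaling the learning rate with the batch size works up to
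\begin{equation}
B_c=N^{1/C+o(1)},\qquad \eta_c=N^{1/C+o(1)}/\lambda_{max},
\end{equation}
and no further. The exponent does not depend on the depth, the activation function or the variances.

Let us explain its origin. For large $s$, the term $sz_t$ dominates (\ref{dyn}). All samples are then assigned to the class $i$ with the largest coordinate of $z_t$. If $\hat p_t$ is the vector of class frequencies in the batch, we have
\begin{equation}\label{free}
z_{t+1}\approx z_t+\hat p_t-e_i .
\end{equation}
The outlier modes stay bounded. Modulo $\Z^C$, they perform a random walk on a torus, whose dimension is $C-1$ because the coordinates of $z_t$ sum to zero.

Meanwhile, the terms $a_n$ accumulate the labels. After $O(\log N)$ epochs, all samples are classified correctly whenever $\|z_t\|$ is of order $1/B$. The gradient is negligible there, so this small region absorbs the walk. Finding it takes about $B^{C-1}$ steps, which is less than an epoch precisely when $B^C<N$.

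The main difficulty is that (\ref{free}) fails whenever several classes nearly tie. For $C\ge3$, the process typically meets many ties before it finds the absorbing region, and each tie displaces it by an amount of order one. The proof shows that these displacements neither prevent the search nor shorten it appreciably.

\textbf{Remark: The softmax FIM.} The FIM $F_{cross}$ of \cite{kaa} inserts the matrices $\mathrm{diag}(g_n)-g_ng_n^\top$ between the Jacobians. By Lemma \ref{lem:geom}, they are $O((N+s)^{-10})$ at every step without a tie. Hence $\eta\lambda_{max}(F_{cross})$ is almost zero at those steps, although the network oscillates strongly. This is why the instantaneous softmax FIM does not reveal the threshold. The relevant quantities are the size and the number of the outliers of $F$.

\section{Connection to random lattices}
For two classes, we can solve full-batch GD exactly. Let $T$ be the first step with zero training error, and let $\xi=N^{-1}\sum_ng_{n,1}(0)$ be the mean initial prediction. Define
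\begin{equation}
I_t=\frac{\rho t}{N}\,[\,p_1-1,\;p_1\,],\qquad T^\circ=\min\{t\ge1:\ tp_1-\xi\in\Z+I_t\}.
\end{equation}
Thus, $T^\circ$ is the time at which a circle rotation enters a growing interval.

A \emph{random affine lattice} is a Haar-distributed planar lattice of covolume one, translated uniformly. Let $\mathcal P(a)$ be the probability that it meets a given triangle of area $a$. Elkies and McMullen \cite{em} computed this function and proved that $-\mathcal P''$ is the gap density of $\sqrt n$ modulo one. In particular, $\mathcal P(a)=a-3a^2/\pi^2$ for $a\le1/2$, and $1-\mathcal P(a)$ is of order $1/a$ for large $a$.

\begin{theorem}\label{thm:two}
Consider full-batch GD with the cross-entropy loss and $C=2$.
\begin{enumerate}
\item[(i)] For every sequence $s=s(N)>0$ and every $H=o(\sqrt{N/\log N})$, we have $T>H$ w.h.p.
\item[(ii)] Suppose that $s/(\sqrt N\log N)\to\infty$. Then, w.h.p., $T=T^\circ$ and the training loss at step $T$ is below $N^{-9}$. Both $T/\sqrt N$ and $\sqrt N/T$ are bounded in probability.
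\item[(iii)] If, in addition, $\bar p_1$ is irrational, then for every $u>0$,
\[
\Pr\big(T\le u\sqrt N\big)\longrightarrow\mathcal P(\rho u^2/2).
\]
\end{enumerate}
\end{theorem}

The derivation is given in Appendix C. Together with Theorem \ref{thm:slow}, it shows that the gain from a larger learning rate saturates at $s\approx\sqrt N$, up to logarithms. Equivalently, it saturates at $\eta\approx(\lambda_{max}\lambda_{min})^{-1/2}$, where $\lambda_{min}$ is the smallest non-zero eigenvalue of $F$.

The training time does not concentrate even at infinite width, and its limit law has infinite variance. It is also sensitive to the arithmetic of the class sizes. Fair random labels are fitted in order $\sqrt N$ steps. If the two classes are instead forced to have exactly equal sizes, the rotation has period two. Lemma \ref{lem:rot} then shows that the same learning rates need at least order $N$ steps.

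\section{Discussion}
We determined how the outliers of the FIM limit constant-step training with a softmax output. For the squared loss, their size sets the limit. For the cross-entropy loss, their number matters as well, because it is the dimension of the space that training has to search. The advantage over the squared loss is largest for two classes and decreases as classes are added.

The results have definite limits. They concern the training error for asymptotically orthogonal inputs. The width tends to infinity before the sample size, so learning rates that change the features \cite{haas} are not covered. The lower bounds apply to constant learning rates. They do not apply to mean subtraction \cite{kaa19b} or to schedules designed for clustered spectra \cite{oymak}.

For $C\ge3$, we proved that the linear speed-up ends at $N^{1/C}$. We have not proved that much larger batches bring no further gain. We conjecture that $N^{1-1/C+o(1)}$ steps are optimal for generic class probabilities. A proof for full-batch GD would have to control repeated ties without the help of sampling noise.

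\part*{Appendices}
\appendix
\numberwithin{equation}{section}

\section{Derivation of Proposition \ref{prop}}
For a fixed sample and output unit, write $\delta^l=\partial f_i/\partial u^l=\phi'(u^l)\odot v^l$ with $v^l=(W^{l+1})^\top\delta^{l+1}$. We use the master theorem of \cite{yang}. At initialization, it states that coordinate averages of polynomially bounded functions of $u^l$ and $\sqrt Mv^l$, jointly over samples and outputs, converge to the corresponding Gaussian expectations. In particular,
\begin{equation}\label{ntk}
M^{-1}\nabla_\theta f_i(x_n)\cdot\nabla_\theta f_{i'}(x_{n'})\to\kappa_2\,(1+\rho\,\mathbf 1_{n=n'})\,\mathbf 1_{i=i'} .
\end{equation}
Given the data and the hidden layers, the initial logits are Gaussian. Their covariance converges to that of $\zeta_0+\zeta_n$.

Now perturb the parameters by $O(M^{-1/2})$ in Euclidean norm. The weight matrices have bounded operator norms, so each $u^l$ and $h^l$ changes by $O(1)$. At most $O(\sqrt M)$ coordinates of $u^l$ change by more than $M^{-1/4}$. They carry $o(1)$ of $\|v^l\|^2$, since $\|v^l\|_4^4=O(1/M)$. On the other coordinates, apply the master theorem to the oscillation of $\phi'$ on small intervals. Its Gaussian moments tend to zero with the interval length. Backward induction now shows that each $\delta^l$ changes by $o(1)$. Hence $\nabla_\theta f_i$ changes by $o(\sqrt M)$, uniformly over these perturbations.

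By induction over the finitely many steps, each update has length $O(M^{-1/2})$ in probability. By (\ref{ntk}), it changes $f_n$ by
\[
\frac sB\sum_{m\text{ in the batch}}(1+\rho\,\mathbf 1_{m=n})(y_m-g_m)+o(1).
\]
This recursion is continuous in the initial logits, and summing it gives (\ref{dyn}). The squared loss is treated identically. \qed

Below we work with the process (\ref{dyn}). Our lower bounds exhibit strictly misclassified samples, and our upper bounds exhibit strictly correct ones. These are open conditions on the logits, so the portmanteau theorem transfers the results to the network.

\section{Training with mini-batches}
The letters $K$ and $c$ denote positive constants that do not depend on $N$ and may change from line to line. We condition on labels and initial logits with the following properties, which hold w.h.p.
\begin{itemize}
\item We have $p=\bar p+o(1)$, and the coordinates of each $f_n(0)$ differ by at most $\log N$.
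\item Within each class and for all $i\ne i'$, the empirical distribution function of $\zeta_{n,i}-\zeta_{n,i'}$ is uniformly within $N^{-1/3}$ of its Gaussian limit.
\end{itemize}

\subsection{Derivation of Theorem \ref{thm:slow}}
Put $D_n=f_{n,1}-f_{n,2}$. There are $cN$ disjoint pairs $(n,n')$ with $\ell_n=1$, $\ell_{n'}=2$ and $D_n(0)-D_{n'}(0)\le-2$. Suppose that fewer than $cN/2$ samples are strictly misclassified at step $t$. Then at least half of the pairs satisfy $D_n(t)\ge D_{n'}(t)$. The common logit cancels in this difference, so
\begin{equation}\label{work}
\frac sB\sum_n\|a_n(t)\|_1\ge cN .
\end{equation}
For the cross-entropy loss, the left side is at most $2st$, which proves the claim.

For the squared loss, let $r$ be the $N\times C$ matrix of residuals, and put $\Theta=\mathbf 1\mathbf 1^\top+\rho I$. Let $S$ be the diagonal matrix of multiplicities in the batch. A step maps $r$ to $r-(s/B)\Theta Sr$. We have $S\Theta S\preceq(B+\rho\|S\|)S$.

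Consider $\Phi=\mathrm{tr}(r^\top\Theta^{-1}r)$. Its initial value is at most $\|r\|_F^2/\rho$, which is $O(N)$ in probability. In fact it is at most $KN$ w.h.p., because $\zeta_0$ lies in the direction $\mathbf 1$, where $\Theta$ has eigenvalue $N+\rho$. For both sampling schemes, $\E S=(B/N)I$ and $\E S^2\preceq2(B/N)I$. Since $S\mathbf 1\mathbf 1^\top S\preceq BS$, a step decreases $\Phi$ in conditional expectation by at least
\[
\frac sN\Big(2-s-\frac{2\rho s}{B}\Big)\|r\|_F^2\ge\frac{\epsilon s}{2N}\|r\|_F^2 .
\]
The same calculation holds pathwise, with decrease at least $(\epsilon s/2B)\,\mathrm{tr}(r^\top Sr)$, whenever $s(1+\rho\|S\|/B)\le2-\epsilon/2$. We may assume $\epsilon\le1$. The condition then always holds if $s\le1/(1+\rho)$. For larger $s$, only $O(N)$ steps are relevant, and w.h.p.\ all their multiplicities are at most $\log N$, so it holds again. Summing the pathwise decreases gives
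\[
\frac sB\sum_{\tau<t}\ \sum_{n\text{ in batch }\tau}\|r_n(\tau)\|^2\le KN .
\]
By the Cauchy--Schwarz inequality, the left side of (\ref{work}) is at most $K\sqrt{stN}$. Thus $st\ge cN$. \qed

\subsection{Ties between classes}
Fix a horizon $H\le N$ with $HB/N\ge\frac12(\log N)^{5/4}$, and put $V=3HB/N$. Fix a number $k$ such that
\begin{equation}\label{k}
(1+2\rho)V+11\frac Bs\log(N+s)\le k\le B^{1/100},\qquad\text{and put }w=k/B .
\end{equation}
By the Chernoff and Hoeffding inequalities, the following \emph{sampling bounds} hold w.h.p.\ up to step $H$. No sample is drawn more than $V$ times, and every window of $j$ steps satisfies
\begin{equation}\label{sampling}
\Big\|\sum_{\tau=t}^{t+j-1}(\hat p_\tau-p)\Big\|_\infty\le k\sqrt{j/B}.
\end{equation}

Define the set of leading classes by
\[
A_t=\{i:\ z_{t,i}\ge\max_{i'}z_{t,i'}-w\}.
\]
We call step $t$ \emph{free} if $|A_t|=1$ and \emph{tied} otherwise. We call it \emph{fitted} if
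\[
N^{-1}\sum_n\big(1-g_{n,\ell_n}(t)\big)\le B^{-1/10}.
\]
At a fitted step, $\mathrm{err}(t)\le2B^{-1/10}$. All these properties are determined before batch $t$ is drawn.

\begin{lemma}\label{lem:geom}
Suppose that the sampling bounds hold before step $t$.
\begin{enumerate}
\item[(a)] If $i\notin A_t$, then $g_{n,i}(t)\le(N+s)^{-10}$ for every $n$. In particular, all samples of class $i$ are strictly misclassified, and a fitted step has $|A_t|=C$.
\item[(b)] Every coordinate of $z_t$ lies in $[-1+c,\,C]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i'$ maximize $z_{t,i'}$. For $i\notin A_t$, equations (\ref{dyn}) and (\ref{k}) give
\[
f_{n,i}-f_{n,i'}\le\log N-sw+2\rho sV/B\le-10\log(N+s).
\]
This proves (a). For (b), note that $z_0=0$ and that the coordinates of $z_t$ sum to zero. A coordinate outside $A_t$ increases at the next step. A coordinate in $A_t$ is at least $-w$, and it decreases by at most $1-\hat p_{t,i}$. This gives the lower bound by induction. The upper bound follows from the zero sum.
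\end{proof}

Thus, a free step satisfies (\ref{free}) with error $O((N+s)^{-10})$. At any step, the coordinates outside $A_t$ change by those of $\hat p_t$, with the same error.

We call an unfitted step $t$ \emph{exceptional} if $A_{t+1}$ is neither a singleton nor a proper subset of $A_t$.

\begin{lemma}\label{lem:ties}
Consider the steps before $H$ that precede the first fitted step. If $s=\gamma B$, one may instead consider all steps before $H$. There is a constant $r_0$ such that, w.h.p., the following hold.
\begin{enumerate}
\item[(a)] The numbers of exceptional steps and of unfitted tied steps are $o(N/B)$.
\item[(b)] There are no $r_0$ consecutive unfitted tied steps.
\item[(c)] Step $1$ is free.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Anti-concentration.} For a pair $i\neq i'$, put
\[
\chi_n=(y_n-g_n)_i-(y_n-g_n)_{i'}\in[-2,2].
\]
Given the past, the increment of $z_{t,i}-z_{t,i'}$ is the mean of $B$ independent draws of $\chi_n$. We have $\chi_n\ge1-g_{n,i}\ge0$ on class $i$, and $\chi_n\le-(1-g_{n,i'})\le0$ on class $i'$. Both classes have mass at least $c$, so $\mathrm{Var}\,\chi\ge c\,\E\chi^2$ for a uniform index. The Berry--Esseen inequality therefore gives
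\begin{equation}\label{be}
\E\chi^2\ge cB^{-1/5}\quad\Longrightarrow\quad\Pr(i,i'\in A_{t+1}\mid\text{past})\le KkB^{-2/5}.
\end{equation}
At $t=0$, order the pair so that $\zeta_{0,i}\le\zeta_{0,i'}$. At least a third of class $i$ then has $g_{n,i}\le1/2$. Thus (\ref{be}) applies to every pair, which proves (c).

\emph{Exceptional steps are unlikely.} Call sample $n$ \emph{regular} if $(\rho s/B)a_n(t)$ is within $k^{-2}$ of $(\rho s/B)\Z^C$ in the maximum norm. Let $R_t$ be the event that the sampling bounds hold before $t$ and at least half of each class is regular at $t$. We claim that, on $R_t$, an unfitted step is exceptional with conditional probability at most $B^{-1/3}$.

If $i\notin A_t$, then $\chi_n\ge1/2$ on class $i$, so (\ref{be}) applies to every pair containing $i$. It remains to exclude $A_{t+1}=A_t$ when $|A_t|\ge2$. For this we need one pair in $A_t$ to which (\ref{be}) applies.

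If $|A_t|=C$, some class $i$ satisfies $N^{-1}\sum_{\ell_n=i}(1-g_{n,i})\ge B^{-1/10}/C$, because the step is unfitted. Any pair containing $i$ will do.

If $|A_t|<C$, take a class outside $A_t$ and two classes $i,i'\in A_t$. For a regular sample,
\[
f_{n,i}-f_{n,i'}=\zeta_{n,i}-\zeta_{n,i'}+d+(\rho s/B)\,m_n+O(k^{-2}).
\]
Here $d$ does not depend on $n$, and $m_n$ is an integer of size $O(k)$. For this difference to be smaller than $k^{-2}$ in absolute value, $\zeta_{n,i}-\zeta_{n,i'}$ must lie in one of $O(k)$ intervals of length $O(k^{-2})$. Only $O(N/k)$ samples do so. Hence $cN$ samples of the outside class have logits on $A_t$ that spread over at least $k^{-2}$. Their largest softmax value is at least $1/C$ and is attained in $A_t$. Each of them thus has two softmax values on $A_t$ that differ by at least $ck^{-2}$. Some pair in $A_t$ consequently has $\E\chi^2\ge ck^{-4}$, and the claim follows.

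\emph{Regularity persists.} By Markov's inequality, w.h.p.\ at most $B^{-1/4}H$ steps are exceptional while $R_t$ holds. After a non-exceptional unfitted step, the next step is unfitted, and it is either free or has fewer leaders. So there are at most $C$ unfitted tied steps from one exceptional step to the next. If $R_\tau$ holds for all $\tau<t$, the number of unfitted tied steps before $t$ is therefore at most $C(1+B^{-1/4}H)=o(N/B)$. These steps draw $o(N)$ samples.

Fitted steps matter only in the case $s=\gamma B$. The sum of $\|y_n-g_n\|_\infty$ over all their draws has expectation at most $B^{-1/10}kN$. W.h.p., only $o(N)$ samples receive more than $k^{-3}$ from them. A draw at a free step changes $a_n$ by an integer vector, up to $O((N+s)^{-10})$. Thus all but $o(N)$ samples are regular at $t$. By induction, $R_t$ holds throughout, which proves (a).

Finally, any $C$ consecutive unfitted tied steps include an exceptional one. While the events $R_t$ hold, the probability that $Cr$ consecutive such steps occur anywhere is at most $H(CB^{-1/3})^r$. This tends to zero for a large constant $r$, which proves (b).
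\end{proof}

\subsection{Derivation of Theorem \ref{thm:main}(i)}
Take $H=\lfloor(N/B)(\log N)^{5/4}\rfloor$ and $k=K(\log N)^{5/4}$, so that (\ref{k}) holds. Put $J=\lfloor Bk^{-2/3}\rfloor$ and
\[
\mathcal W=\{x\in\R^C:\ \mathrm{dist}(x_i-x_{i'},\Z)\le2w\text{ for some }i\ne i'\}.
\]
We first estimate the probability of reaching the origin modulo $\Z^C$ without meeting a tie.

\begin{lemma}\label{lem:hit}
Let $z$ have zero sum and $\|z\|_\infty\le C$. Let $X_j=z+\hat p_0+\dots+\hat p_{j-1}$. With probability at least $JB^{1-C}N^{-o(1)}$, there is $j\in[J,2J)$ such that
\[
X_1,\dots,X_{j-1}\notin\mathcal W\qquad\text{and}\qquad\mathrm{dist}_\infty(X_j,\Z^C)\le1/B .
\]
\end{lemma}

\begin{proof}
These events are disjoint for different $j$, because the endpoint lies in $\mathcal W$. So fix $j$.

Choose an integer vector $m$ with sum $j$ and $\|m-jp\|_\infty\le1$. Round $B(m-z)$ to an integer vector $\nu$ with sum $jB$, changing each coordinate by at most one. The endpoint condition holds if the $jB$ draws have class counts $\nu$. Since $\|\nu-jBp\|_\infty\le KB$, Stirling's formula shows that this has probability at least
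\begin{equation}\label{end}
c\,(jB)^{-(C-1)/2}e^{-KB/j}\ge cB^{1-C}e^{-Kk^{2/3}} .
\end{equation}
Condition on these counts. The drawn labels are then in uniformly random order.

We need the following fact. Arrange $n\le B^2$ labels uniformly at random, where each class has proportion at least $c$. Cut the sequence into two parts, the shorter of which has length $n'\ge B$. Then the difference of two class counts in the first part lies in a given residue class modulo $B$ with probability at most $K/\sqrt{n'}$.

To see this, condition on the positions occupied by the union of the two classes. Except with probability $Ke^{-cn'}$, each part contains at least $cn'$ of them. The count of one class is then hypergeometric. Its law is unimodal, with largest atom at most $K/\sqrt{n'}$. The residue condition restricts it to a progression of step at least $B/2$. By unimodality, this has probability at most twice the largest atom plus $2/B$, which proves the fact.

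Membership in $\mathcal W$ involves $O(k)$ residues. Hence, for a uniform arrangement spanning $j'\le B$ steps, the expected number of interior steps in $\mathcal W$ is at most
\begin{equation}\label{visits}
\sum_{0<\tau<j'}\frac{Kk}{\sqrt{B\min(\tau,j'-\tau)}}\le Kk\sqrt{j'/B}.
\end{equation}

Cut $[0,j]$ at the multiples of $\lfloor B/k^3\rfloor$, and condition on the class counts of all resulting blocks. There are $O(k^3)$ blocks. With probability $1-o(1)$, no interior cut point lies in $\mathcal W$, and every class has proportion at least $c$ in every block. Given the counts, the blocks are independent uniform arrangements.

Let $q_b$ be the conditional probability that block $b$ meets $\mathcal W$ in its interior. On the above event, (\ref{visits}) gives $q_b\le Kk^{-1/2}\le1/2$. Applied to the whole interval, (\ref{visits}) gives $\E\sum_bq_b\le Kk^{2/3}$. By Markov's inequality, with probability at least $1/3$ the above event holds and
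\[
\prod_b(1-q_b)\ge e^{-2\sum_bq_b}\ge e^{-Kk^{2/3}} .
\]
Multiply this by (\ref{end}) and sum over $j$. Since $k^{2/3}=o(\log N)$, the lemma follows.
\end{proof}

By Lemma \ref{lem:ties}(a), it suffices to show that there are at most $2H_0$ free steps before $H$. Here $H_0=\lceil K_1(N/B)\log N\rceil$, with a large constant $K_1$.

\emph{Every sample acquires a margin.} At a free step, the leading coordinate decreases by at least $c$. By Lemma \ref{lem:geom}(b), one class can lead only boundedly many consecutive free steps. A stretch of free steps ends at an exceptional step, so there are $o(N/B)$ stretches. Consequently, for every class, at least $cH_0$ of the first $H_0$ free steps have a different leader.

The leader is known before the batch is drawn, and a given sample is drawn with probability at least $B/(2N)$. Apply the Chernoff bound to the first $cH_0$ such steps, and take a union bound over the samples. W.h.p., if $H_0$ free steps occur, each sample $n$ is drawn at $cK_1\log N$ or more free steps whose leader is not $\ell_n$.

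Each of these draws increases $a_{n,\ell_n}$ by at least $1/2$. This coordinate never decreases, and the other coordinates of $a_n$ are non-positive. For large $K_1$, we thus have
\[
\rho\gamma\,a_{n,\ell_n}(t)\ge7\log N
\]
for all $n$ and all $t$ after the $H_0$-th free step.

At such a time, $\|z_t\|_\infty\le3/B$ implies that every correct logit exceeds the others by at least $5\log N$. The step is then fitted, and $z_t$ moves by $O(N^{-5})$. Therefore, once $\|z_t\|_\infty\le2/B$, all remaining steps up to $H$ are fitted.

\emph{The walk is absorbed.} After the $H_0$-th free step, start an attempt at the next free step $t$ and let it last $2J$ steps. Start the following attempt at the first free step after it ends, and so on. An attempt succeeds if the event of Lemma \ref{lem:hit} occurs for $z=z_t$ and the subsequent batches.

On success, induction on $\tau$ shows that $z_{t+\tau}$ agrees with $X_\tau$ modulo $\Z^C$ up to $O(N^{-9})$, and that the steps $t,\dots,t+j-1$ are free. Hence $z_{t+j}$ is within $2/B$ of an integer vector. By Lemma \ref{lem:geom}(b), this vector is non-negative. Its sum is zero, so it is the origin, and no further free step occurs.

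If there are more than $2H_0$ free steps, at least $H_0/(2J)-2$ attempts must have failed. Since $\beta<1/2$, we have $H_0/J\to\infty$. Apart from the $o(1)$ events already excluded, the probability of this is at most
\[
\exp\big(-H_0B^{1-C}N^{-o(1)}\big)=\exp\big(-N^{1-C\beta-o(1)}\big)\to0 .
\]
This proves (i). \qed

\subsection{Derivation of Theorem \ref{thm:main}(ii)}
Take $H=\lfloor N^{1+\epsilon}/B\rfloor$ and $k=N^{2\epsilon}$, where $\epsilon>0$ is small in terms of $\beta$ and $C$. If $s\le c_0N/H$, Theorem \ref{thm:slow} applies. Otherwise (\ref{k}) holds. Step $0$ is covered by Theorem \ref{thm:slow}. By Lemma \ref{lem:geom}(a), it remains to show that, w.h.p., no step $1\le t\le H$ has $|A_t|=C$. Note that such a step has $\|z_t\|_\infty\le w$.

A \emph{run} is a maximal sequence of consecutive tied steps. For $t\ge1$, let $\Omega_t$ be the event that:
\begin{itemize}
\item the sampling bounds hold before $t$, and step $1$ is free;
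\item no step in $[1,t)$ has $C$ leaders;
\item no run has exceeded length $r_0$ up to step $t$.
\end{itemize}
These events decrease with $t$, and $\Omega_t$ is determined by the batches before $t$. Define
\[
G_r=\sup_x\sum_{t=1}^H\Pr\big(\Omega_t,\ t\text{ is the }r\text{-th step of a run},\ \|z_t-x\|_\infty\le w\big),\qquad G=\sum_{r=1}^{r_0}G_r .
\]
By Lemma \ref{lem:ties}, the probability that we need to bound is at most $G+o(1)$. We show that $G\to0$.

\emph{A covering property.} Let $2\le|A|<C$. If $A_t=A$, the coordinates of $z_t$ in $A$ differ by at most $w$. Because of the zero sum, the coordinates $z_{t,A^c}$ determine $z_t$ up to $O(w)$. Thus, for every cube $Q\subset\R^{A^c}$ of side $O(w)$,
\begin{equation}\label{cover}
\sum_{t=1}^H\Pr\big(\Omega_t,\ t\text{ is the }r\text{-th step of a run},\ A_t=A,\ z_{t,A^c}\in Q\big)\le KG_r .
\end{equation}

\emph{Steps within a run.} If $A_t=A$ and $\|z_{t+1}-x\|_\infty\le w$, then $z_{t,A^c}$ is within $2w$ of $(x-\hat p_t)_{A^c}$. The vector $\hat p_t$ is independent of the past, and its law does not depend on $t$. Integrating (\ref{cover}) over this law and summing over $A$ gives $G_{r+1}\le KG_r$. Hence
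\begin{equation}\label{G}
G\le KG_1 .
\end{equation}

\emph{The first step of a run.} Now put $J=\lfloor B/k^{4C}\rfloor$. Fix a starting point, and add $j\le J$ independent batch frequencies to it. The probability that these satisfy (\ref{sampling}) and end within $2w$ of $x+\Z^C$ is at most
\begin{equation}\label{llt}
K\big(k/\sqrt{jB}\big)^{C-1}.
\end{equation}
Indeed, (\ref{sampling}) leaves $O(1)$ translates of $x$ within reach. Each accounts for $O(k^{C-1})$ count vectors, and each count vector has probability $O((jB)^{-(C-1)/2})$.

Let $t\ge1$ begin a run, on $\Omega_t$. The previous tied step is $\tau=t-j-1$ for some $j\ge1$, and the $j$ steps in between are free. There are three cases.
\begin{enumerate}
\item If $j\ge J$, apply (\ref{llt}) to the last $J$ free steps. The total contribution to $G_1$ is at most
\[
KH\big(k^{2C+1}/B\big)^{C-1}=N^{1-C\beta+O(\epsilon)} .
\]
This tends to zero for small $\epsilon$, since $\beta>1/C$.
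\item If $j<J$ and $\tau=0$, summing (\ref{llt}) gives at most $Kk\sqrt{J/B}=o(1)$.
\item If $j<J$ and $\tau\ge1$, then $A=A_\tau$ satisfies $2\le|A|<C$. By (\ref{sampling}), $z_{\tau,A^c}$ must lie within $Kk\sqrt{j/B}$ of $(x-(j+1)p)_{A^c}$ modulo integers. Since $z_\tau$ is bounded, this region is covered by $K(jB)^{(C-2)/2}$ cubes of side $w$. Apply (\ref{cover}) at step $\tau$. Then apply (\ref{llt}) to the $j$ free steps, conditionally on the batches up to and including $\tau$. The contribution is at most
\[
KG\sum_{j<J}(jB)^{(C-2)/2}\Big(\frac{k}{\sqrt{jB}}\Big)^{C-1}\le KG\,k^{C-1}\sqrt{J/B}=o(1)\,G .
\]
\end{enumerate}
Thus $G_1\le o(1)+o(1)G$. Since $G$ is finite, (\ref{G}) gives $G\to0$. \qed

\section{Full-batch training with two classes}
In this appendix, $p$, $\bar p$, $y_n$, $a_n$ and $z_t$ denote the first coordinates of the corresponding vectors.

\subsection{Reduction to a rotation}
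\begin{lemma}\label{lem:rot}
Let $\omega=K_2\big(N^{-1}+s^{-1}\log(N+s)\big)$ with a large constant $K_2$. Let $H\le cN$ with a small constant $c$. Suppose that, for every $1\le t\le H$, the point $tp-\xi$ is at distance at least $\omega$ from the endpoints of the intervals $\Z+I_t$. Then $\min(T,H+1)=\min(T^\circ,H+1)$. If $T\le H$, the loss at step $T$ is below $N^{-9}$.
\end{lemma}

\begin{proof}
We have $z_1=p-\xi\in[p-1,p]$. Suppose that each of the steps $1,\dots,t-1$ assigned softmax probability at least $1-(N+s)^{-10}$, on every sample, to the class indicated by the sign of $z$.

Let $m$ be the number of these steps that predicted class $1$. Then $z_t=tp-\xi-m+O(N^{-9})$. The map $z\mapsto z+p-\mathbf 1_{z>0}$ preserves $[p-1,p]$, so $|z_t|\le1-c$. Moreover,
\[
a_n(t)=ty_n-m+O(1)=t(y_n-p)+O(1).
\]
Equation (\ref{dyn}) gives
\[
f_{n,1}(t)-f_{n,2}(t)=2s\Big[z_t+\frac{\rho t}{N}(y_n-p)\Big]+O\Big(\frac sN+\log N\Big).
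\]
The bracket vanishes when $z_t$ is an endpoint of $I_t$. For large $K_2$, the hypothesis implies that every logit difference has the sign of its bracket and absolute value at least $10\log(N+s)$.

If $z_t\in I_t$, all samples are correct with this margin. Otherwise, all are assigned to the class indicated by the sign of $z_t$, and the induction continues. Finally, $|z_t|\le1-c$ and $I_t$ is short, so $z_t\in I_t$ is equivalent to $tp-\xi\in\Z+I_t$.
\end{proof}

We also need the law of $\xi$. Let $\sigma$ be the logistic function. We have $\xi=h_N(\zeta_{0,1}-\zeta_{0,2})$, where
\[
h_N(v)=\frac1N\sum_n\sigma(v+\zeta_{n,1}-\zeta_{n,2}).
\]
By the law of large numbers, $h_N$ and $h_N'$ converge locally uniformly to a function $h$ and its strictly positive derivative. By Scheff\'e's lemma, the law of $\xi$ converges in total variation to an absolutely continuous law. Also, $\xi$ is independent of $p$. Therefore, w.h.p., $\xi$ avoids any subset of $[0,1]$ that is determined by $p$ and has Lebesgue measure $o(1)$. In particular, the hypothesis of Lemma \ref{lem:rot} holds w.h.p.\ if $H\omega\to0$.

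\subsection{Derivation of Theorem \ref{thm:two}(i) and (ii)}
The set of $\xi\in[0,1]$ with $T^\circ\le H$ has measure at most $\rho H^2/N$. Hence $\sqrt N/T^\circ$ is bounded in probability.

For (i), if $s\le\sqrt{N\log N}$, apply Theorem \ref{thm:slow}. Otherwise $H\omega\to0$, and Lemma \ref{lem:rot} gives $T>H$ w.h.p.

For (ii), consider the lattice and the triangle
\begin{align*}
\Lambda_p&=\big\{\big(t/\sqrt N,\ \sqrt N(tp-m)\big):\ t,m\in\Z\big\},\\
\Delta_u&=\{(x,y):\ 0<x\le u,\ \rho(p-1)x\le y\le\rho px\}.
\end{align*}
The lattice has covolume one, and the triangle has area $\rho u^2/2$. By definition,
\begin{equation}\label{triangle}
T^\circ\le u\sqrt N\iff\big(\Lambda_p-(0,\sqrt N\xi)\big)\cap\Delta_u\neq\emptyset .
\end{equation}
If the intersection is empty, the covering radius of $\Lambda_p$ is at least $cu$. By Minkowski's second theorem, $\Lambda_p$ then has a non-zero vector of length at most $\epsilon=K/u$. So there is a reduced fraction $m/q$ with
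\begin{equation}\label{farey}
q\le\epsilon\sqrt N,\qquad|p-m/q|\le\frac{\epsilon}{q\sqrt N}.
\end{equation}

Assume $\epsilon\le1$, and restrict to $|p-\bar p|\le1/(\epsilon\sqrt N)$. This fails with probability at most $\epsilon^2$. Reduced fractions with $q\in[Q,2Q)$ are $1/(4Q^2)$-separated, so at most $1+KQ^2/(\epsilon\sqrt N)$ of them are relevant. The atoms of the binomial variable $Np$ are $O(N^{-1/2})$. Hence each such fraction satisfies (\ref{farey}) with probability at most $K\epsilon/Q$.

Summing over dyadic $Q\le\epsilon\sqrt N$ bounds the probability of (\ref{farey}) by $K\epsilon$. Thus $T^\circ/\sqrt N$ is bounded in probability. Finally, apply Lemma \ref{lem:rot} with $H=u_N\sqrt N$, where $u_N\to\infty$ so slowly that $H\omega\to0$. This proves (ii). \qed

\subsection{Derivation of Theorem \ref{thm:two}(iii)}
Let $U^h(x,y)=(x,y+hx)$. We use the following qualitative form of Str\"ombergsson's theorem \cite[Theorem 1]{strom}. Let $\Lambda^{(N)}$ be lattices of covolume one, and let $R_N\to\infty$. If
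\[
\min_{(x,y)\in\Lambda^{(N)}\setminus\{0\}}\big(R_N^2x^2+y^2\big)\to\infty,
\]
then $U^h\Lambda^{(N)}$, with $h$ uniform on $[0,R_N]$, converges in distribution to a Haar lattice.

Fix $a<b$, and apply this with $\Lambda^{(N)}=U^{a\sqrt N}\Lambda_{\bar p}$ and $R_N=(b-a)\sqrt N$. The minimum is
\[
\min_{(t,m)\neq0}\Big[(b-a)^2t^2+\big(\sqrt N(t\bar p-m)+at\big)^2\Big],
\]
which diverges because $\bar p$ is irrational.

We have $\Lambda_p=U^{N(p-\bar p)}\Lambda_{\bar p}$. Let $v$ be independent and uniform on $[0,1]$. By the local limit theorem, $(N(p-\bar p)+v)/\sqrt N$ converges in total variation to a Gaussian variable. Approximating its density by step functions shows that $U^v\Lambda_p$ converges to a Haar lattice.

Consequently, the laws of $\Lambda_p$ are tight. Let $\mu$ be a subsequential limit. It is invariant under $U^1$, because shifting the binomial variable by one changes its law by $o(1)$ in total variation. The average $\int_0^1U^v_*\mu\,dv$ is Haar measure. By Moore's theorem \cite{moore}, Haar measure is ergodic for $U^1$, and hence extremal among the $U^1$-invariant probability measures. Thus $\mu$ is Haar measure.

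It remains to treat the translation in (\ref{triangle}). Almost surely, no non-zero vector in the dual of a Haar lattice has second coordinate zero. Along a sequence of lattices converging to such a lattice, each non-trivial Fourier coefficient of the translation has the form
\[
\E\exp(2\pi\mathrm i\,\sqrt N\,d_N\,\xi),\qquad d_N\to d\ne0 .
\]
It tends to zero by the Riemann--Lebesgue lemma and the convergence of $\xi$ in total variation. Since $\xi$ is independent of $p$, the set $\Lambda_p-(0,\sqrt N\xi)$ converges to a random affine lattice.

The limit almost surely avoids the boundary of the limiting triangle. Equation (\ref{triangle}) therefore gives $\Pr(T^\circ\le u\sqrt N)\to\mathcal P(\rho u^2/2)$, and part (ii) completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{goyal} P. Goyal et al. Accurate, large minibatch SGD: Training ImageNet in 1 hour. arXiv:1706.02677, 2017.
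\bibitem{shallue} C. J. Shallue et al. Measuring the effects of data parallelism on neural network training. \emph{JMLR} 20, 2019.
\bibitem{ma} S. Ma, R. Bassily and M. Belkin. The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning. \emph{ICML}, 2018.
\bibitem{takac} M. Tak\'a\v{c}, A. Bijral, P. Richt\'arik and N. Srebro. Mini-batch primal and dual methods for SVMs. \emph{ICML}, 2013.
\bibitem{lecun} Y. LeCun, I. Kanter and S. A. Solla. Eigenvalues of covariance matrices: Application to neural-network learning. \emph{Phys. Rev. Lett.} 66, 1991.
\bibitem{kaa19} R. Karakida, S. Akaho and S. Amari. Universal statistics of Fisher information in deep neural networks: Mean field approach. \emph{AISTATS}, 2019.
\bibitem{kaa} R. Karakida, S. Akaho and S. Amari. Pathological spectra of the Fisher information metric and its variants in deep neural networks. arXiv:1910.05992, 2019.
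\bibitem{wbl} J. Wu, V. Braverman and J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. \emph{NeurIPS}, 2023.
\bibitem{wbty} J. Wu, P. L. Bartlett, M. Telgarsky and B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. \emph{COLT}, 2024.
\bibitem{zwlb} R. Zhang, J. Wu, L. Lin and P. L. Bartlett. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. Preprint, 2025.
\bibitem{tyurin} A. Tyurin. From logistic regression to the perceptron algorithm: Exploring gradient descent with large step sizes. \emph{AAAI}, 2025.
\bibitem{atanasov} A. Atanasov, A. Meterez, J. B. Simon and C. Pehlevan. The optimization landscape of SGD across the feature learning strength. arXiv:2410.04642, 2024.
\bibitem{haas} M. Haas, S. Bordt, U. von Luxburg and L. C. Vankadara. On the surprising effectiveness of large learning rates under standard width scaling. arXiv:2505.22491, 2025.
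\bibitem{em} N. D. Elkies and C. T. McMullen. Gaps in $\sqrt n$ mod 1 and ergodic theory. \emph{Duke Math. J.} 123, 2004.
\bibitem{tijdeman} R. Tijdeman. The chairman assignment problem. \emph{Discrete Math.} 32, 1980.
\bibitem{welling} M. Welling. Herding dynamical weights to learn. \emph{ICML}, 2009.
\bibitem{chotibut} T. Chotibut, F. Falniowski, M. Misiurewicz and G. Piliouras. The route to chaos in routing games: When is price of anarchy too optimistic? \emph{NeurIPS}, 2020.
\bibitem{ahn} K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez and Y. Zhang. Learning threshold neurons via the ``edge of stability''. \emph{NeurIPS}, 2023.
\bibitem{marklof} J. Marklof. The $n$-point correlations between values of a linear form. \emph{Ergodic Theory Dynam. Systems} 20, 2000.
\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
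\bibitem{lee} J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. \emph{NeurIPS}, 2019.
\bibitem{kaa19b} R. Karakida, S. Akaho and S. Amari. The normalization method for alleviating pathological sharpness in wide neural networks. \emph{NeurIPS}, 2019.
\bibitem{oymak} S. Oymak. Provable super-convergence with a large cyclical learning rate. \emph{IEEE Signal Process. Lett.} 28, 2021.
\bibitem{yang} G. Yang. Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
\bibitem{strom} A. Str\"ombergsson. On the deviation of ergodic averages for horocycle flows. \emph{J. Mod. Dyn.} 7, 2013.
\bibitem{moore} C. C. Moore. Ergodicity of flows on homogeneous spaces. \emph{Amer. J. Math.} 88, 1966.
\end{thebibliography}
\end{document}
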